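# Convex-Nonconvex Majorization-Minimization via Two Elementary Identities

Claude

*Autonomous unpublished manuscript*

**Abstract** Convex-nonconvex majorization-minimization treats a penalized least-squares problem by replacing each nonconvex penalty with a less concave one, chosen so that the whole surrogate is convex. For a data matrix of full column rank and a suitably ordered family of penalties, Lanza, Morigi, Selesnick and Sgallari showed that these surrogates are strongly convex tangent majorants. They deduced that exact minimization of the surrogates yields convergent objective values and square-summable steps. We give a short, self-contained proof of this result, with the same constants. Convexity is obtained by moving a quadratic term from the fidelity to the penalty. Contact, tangency and majorization are all read off a single product formula, which also holds at the nonsmooth point. The proof uses no Hessian matrix and no matrix factorization, and one of the original assumptions is not needed.

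**Keywords** majorization-minimization · convex-nonconvex regularization · weak convexity · tangent majorant.

## 1 Introduction

We study an iterative method for the problem

$$\min_{x\in\mathbb R^n}\mathcal J(x),\qquad \mathcal J(x):=\frac12\|Ax-b\|_2^2+\sum_{i=1}^s\mu_i\,\phi\big((Lx)_i;a_i\big), \tag{1}$$

where $A\in\mathbb R^{d\times n}$ has full column rank, $b\in\mathbb R^d$, $L\in\mathbb R^{s\times n}$ is nonzero, and $\mu_i,a_i>0$. The penalty $\phi(\cdot;a)$ is even, has a corner at the origin, and is concave on the positive half-line, where its second derivative is at least $-a$. Models of this kind are used when $Lx$ is expected to be sparse, as in total variation and wavelet denoising.

If the products $\mu_ia_i$ are small, the curvature of the fidelity term outweighs the concavity of the penalties and $\mathcal J$ is convex. This is the Convex-NonConvex (CNC) regime, whose use goes back to [2, 7]. For larger products, Lanza, Morigi, Selesnick and Sgallari [4] introduced a Majorization-Minimization method, CNC-MM, which alternates two steps:

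S1) At the current point $x^{(k)}$, bound $\mathcal J$ from above by a surrogate $S(\cdot,x^{(k)})$ which, up to a constant, has the form (1) and lies in the CNC regime.

S2) Move to the minimizer of the surrogate:

$$x^{(k+1)}=\arg\min_{x\in\mathbb R^n}S(x,x^{(k)}). \tag{2}$$

The main theorem of [4] is the chain formed by its Propositions 1, 3, 4, 8 and 9 (we use the numbering of the manuscript version). We prove the whole chain under the hypotheses of [4], which are recalled in Sections 2 and 3. As in the analysis given there, the minimization (2) is taken to be exact. The simplifications are the following.

a) The convexity criterion and the modulus of strong convexity both come from identity (4). It replaces a smoothness lemma at the origin, a Hessian computation, two singular value decompositions, and separate arguments for tall and wide $L$.

b) All three properties of a tangent majorant come from identity (8). It replaces an integral representation, a Taylor expansion of the integrand, and separate checks of tangency at smooth and singular points.

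c) The monotonicity used in b) also shows that the parameters of the surrogate are well defined. No derivative with respect to $a$ is taken, and assumption A8) of [4] is not used.

Only one-variable calculus and basic properties of convex functions are required.

Section 2 recalls the class of penalties. Section 3 proves the convexity criterion, and Section 4 constructs the surrogates. Section 5 derives the convergence statements, and Section 6 concludes. The Appendix, which the proof does not use, examines two steps of the original argument that are avoided here.

### 1.1 Related work

The closest work is [4], to which the method and the statements are due. We know of no other proof of the complete result. Its Hessian argument extends that of Parekh and Selesnick [8], who treat $A=I$ with $L$ a tight frame. Mayeli [6] analyzes a related method with different penalties and surrogates.

The tools we use have precedents. Convexifying a penalty by a quadratic taken from the fidelity term is the standard viewpoint of weak convexity, see [1], and a similar splitting is used for Moreau-envelope penalties in [6, 10]. Assumption A9) below is the Arrow–Pratt ordering of utility functions. The monotonicity of a ratio of derivatives, and the resulting mean value comparison of increments, go back to Pratt [9, Theorem 1]. Quadratic and linear majorants of concave penalties are treated in [3] and [11]. The descent argument in Section 5 is the usual one, see [4] and [5, Lemma 2.3 and Proposition 2.5].

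Our contribution is to reduce the result of [4] to these tools, in a form where the corner of the penalty needs no separate treatment. No result from the cited papers is used in the proofs.

## 2 Nonconvex penalty functions

Let $\mathbb R_+:=[0,+\infty[$ and $\mathbb R_+^*:=\,]0,+\infty[$. Primes denote derivatives in $t$. With the labels of [4], the assumptions on each $\phi(\cdot;a)$, $a>0$, are:

A1) $\phi(\cdot;a)$ is continuous on $\mathbb R$;

A2) $\phi(\cdot;a)$ is even;

A3) $\phi(\cdot;a)\in\mathcal C^2(\mathbb R_+^*)$;

A4) $\phi'(t;a)>0$ for $t>0$;

A5) $\phi''(t;a)\leqslant0$ for $t>0$;

A6) $\phi(0;a)=0$, $\ \sup_{t>0}\phi'(t;a)=1$, $\ \inf_{t>0}\phi''(t;a)=-a$.

Three further assumptions relate different members of the family. For every $t>0$:

A7) $\phi'(t;\cdot)$ and $\phi''(t;\cdot)$ belong to $\mathcal C^1(\mathbb R_+^*)$;

A8) $\partial_a\phi'(t;a)<0$ for $a>0$;

A9) $\phi''(t;a)/\phi'(t;a)$ is non-increasing in $a$.

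A typical example is $\phi_{\log}(t;a)=a^{-1}\log(1+a|t|)$. We list A8) only for comparison, and from A7) we need only the continuity of $\phi'(t;\cdot)$.

By A5) and A6), $\phi'(t;a)\to1$ as $t\to0^+$. We write $\phi'(0;a):=1$ for the right derivative at the origin, so that $\phi'(\cdot;a)$ is continuous on $\mathbb R_+$ with values in $]0,1]$. Thus $\phi(\cdot;a)$ is non-negative, 1-Lipschitz and increasing in $|t|$. It has one-sided derivatives everywhere, so $\mathcal J$ has one-sided directional derivatives everywhere.

## 3 Convexity conditions for $\mathcal J(x)$

**Definition 1** For $\delta>0$, a function $f:\mathbb R^n\to\mathbb R$ is *$\delta$-strongly convex* if $f-\frac\delta2\|\cdot\|_2^2$ is convex.

Our first hypothesis on problem (1) is

$$\text{H1)}\quad \ker A=\{0\}.$$

Let $\sigma_A>0$ be the smallest singular value of $A$ and $\sigma_L>0$ the largest singular value of $L$, and put $\rho:=\sigma_A^2/\sigma_L^2$. Then

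$$\rho\,\|Lx\|_2^2\;\leqslant\;\sigma_A^2\|x\|_2^2\;\leqslant\;\|Ax\|_2^2\qquad\forall\,x\in\mathbb R^n. \tag{3}$$

**Proposition 1** *Assume A1)–A6) and H1). If $0<\tau<1$ and $\mu_ia_i\leqslant\tau\rho$ for all $i$, then $\mathcal J$ is $\delta$-strongly convex with $\delta=(1-\tau)\sigma_A^2$. In particular, $\mathcal J$ is strictly convex whenever $\mu_ia_i<\rho$ for all $i$.*

*Proof* Let $g_i(t):=\mu_i\phi(t;a_i)+\frac{\tau\rho}{2}t^2$. For $t>0$ we have $g_i'(t)>0$ and $g_i''(t)\geqslant\tau\rho-\mu_ia_i\geqslant0$. Being continuous, $g_i$ is increasing and convex on $\mathbb R_+$, so $g_i(t)=g_i(|t|)$ is convex on $\mathbb R$. Now

$$\mathcal J(x)-\frac\delta2\|x\|_2^2=\sum_{i=1}^s g_i\big((Lx)_i\big)+\frac12\Big[\|Ax\|_2^2-\tau\rho\|Lx\|_2^2-\delta\|x\|_2^2\Big]-b^TAx+\frac12\|b\|_2^2. \tag{4}$$

The quadratic form in brackets is non-negative by (3), hence convex. So every term on the right is convex. For the last claim, take $\tau=\max_i\mu_ia_i/\rho$. ∎

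The CNC-MM method is designed for parameters beyond this threshold. The corresponding hypothesis in [4] is

$$\text{H2)}\quad \mu_ia_i=\bar\tau\rho\quad\text{for all } i,\text{ with a constant }\bar\tau>1.$$

## 4 Majorization by CNC surrogates

We first majorize a single penalty. We then add up the majorants and select their parameters so that Proposition 1 applies.

### 4.1 Majorization of the penalty functions

**Definition 2** A function $M$ is a *tangent majorant* of $F$ at $z$ if $M(z)=F(z)$, if $M$ and $F$ have the same one-sided directional derivatives at $z$, and if $M\geqslant F$ everywhere.

At a smooth point, the second condition says that the gradients agree. If $F$ has directional derivatives at $z$, all three conditions hold as soon as $M-F$ is non-negative, vanishes at $z$, and is $o(\|x-z\|_2)$ as $x\to z$.

For $\alpha,a>0$, define the weight

$$w(r;\alpha,a):=\frac{\phi'(r;a)}{\phi'(r;\alpha)},\qquad r\in\mathbb R_+. \tag{5}$$

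It is positive and continuous in $r$, and equals $1$ at $r=0$. For $r>0$ its logarithmic derivative is $\frac{\phi''(r;a)}{\phi'(r;a)}-\frac{\phi''(r;\alpha)}{\phi'(r;\alpha)}$. Therefore A9) gives

$$\alpha\leqslant a\quad\Longrightarrow\quad w(\cdot;\alpha,a)\ \text{ is non-increasing on }\mathbb R_+,\text{ and so is at most }1. \tag{6}$$

**Proposition 2** *Assume A1)–A6) and A9), and let $0<\alpha\leqslant a$ and $v\in\mathbb R$. Then*

$$m(t,v;\alpha,a):=\phi(v;a)+w(|v|;\alpha,a)\,\big(\phi(t;\alpha)-\phi(v;\alpha)\big) \tag{7}$$

*is, as a function of $t$, a tangent majorant of $\phi(\cdot;a)$ at $v$. More precisely, $m(t,v;\alpha,a)-\phi(t;a)$ is non-negative, vanishes at $t=v$, and is $o(|t-v|)$ as $t\to v$.*

*Proof* Write $w(r)$ for $w(r;\alpha,a)$. Both penalties are even, so Cauchy's mean value theorem gives a point $\xi$ between $|v|$ and $|t|$ with

$$\phi(t;a)-\phi(v;a)=w(\xi)\big(\phi(t;\alpha)-\phi(v;\alpha)\big),$$

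where we take $\xi=|v|$ if $|t|=|v|$. Hence

$$m(t,v;\alpha,a)-\phi(t;a)=\big(w(|v|)-w(\xi)\big)\,\big(\phi(t;\alpha)-\phi(v;\alpha)\big). \tag{8}$$

By (6) and A4), both factors are non-negative if $|t|\geqslant|v|$, and both are non-positive otherwise. The first factor tends to $0$ as $t\to v$, and the second has modulus at most $|t-v|$. ∎

The mean value theorem requires differentiability only in the interior of the interval, so the argument includes $v=0$ and $t=0$.

### 4.2 Majorization of $\mathcal J(x)$

Given $z\in\mathbb R^n$ and parameters $\alpha_1,\dots,\alpha_s>0$, put $v_i:=(Lz)_i$ and $w_i:=w(|v_i|;\alpha_i,a_i)$. The surrogate of [4] is

$$\begin{aligned}S(x,z)&:=\frac12\|Ax-b\|_2^2+\sum_{i=1}^s\mu_i\,m\big((Lx)_i,v_i;\alpha_i,a_i\big)\\&\phantom{:}=\frac12\|Ax-b\|_2^2+\sum_{i=1}^s\mu_iw_i\,\phi\big((Lx)_i;\alpha_i\big)+C,\end{aligned} \tag{9}$$

where $C$ does not depend on $x$. Apart from $C$, this is (1) with $(\mu_iw_i,\alpha_i)$ in place of $(\mu_i,a_i)$. The products that enter Proposition 1 are therefore $\mu_i\varrho_i(\alpha_i)$, where

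$$\varrho_i(\alpha):=\alpha\,w(|v_i|;\alpha,a_i),\qquad\alpha>0.$$

**Lemma 1** *Under A1)–A7) and A9), $\varrho_i$ is a strictly increasing bijection of $\mathbb R_+^*$ onto itself, and $\varrho_i(a_i)=a_i$.*

*Proof* The bound $w\leqslant1$ in (6), valid for every pair $\alpha\leqslant a$, says that $\phi'(|v_i|;\cdot)$ is non-increasing. So $w(|v_i|;\alpha,a_i)$ is positive and non-decreasing in $\alpha$, and it equals $1$ at $\alpha=a_i$. It is continuous in $\alpha$ by A7) if $v_i\neq0$, and constant otherwise. Its product with $\alpha$ is thus continuous and strictly increasing, with limit $0$ at $0$ and limit $+\infty$ at $+\infty$. ∎

**Proposition 3** *Assume A1)–A7), A9), H1) and H2). Let $z\in\mathbb R^n$ and $\gamma_i:=a_i/\bar\tau=\rho/\mu_i$. Then $0<\varrho_i^{-1}(\gamma_i)<a_i$, and the following hold.*

*1) If $0<\alpha_i\leqslant a_i$ for all $i$, then $S(\cdot,z)$ is a tangent majorant of $\mathcal J$ at $z$.*

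*2) If $0<\alpha_i<\varrho_i^{-1}(\gamma_i)$ for all $i$, then it is a strictly convex tangent majorant.*

*3) If $0<\tau<1$ and*

$$\alpha_i=\varrho_i^{-1}(\tau\gamma_i),\qquad i=1,\dots,s, \tag{10}$$

*then it is a $\delta$-strongly convex tangent majorant, with $\delta=(1-\tau)\sigma_A^2$ independent of $z$.*

*Proof* For 1), apply Proposition 2 to each term of the sum in (9). Since $|(Lx)_i-v_i|\leqslant\sigma_L\|x-z\|_2$, the difference $S(x,z)-\mathcal J(x)$ is non-negative, vanishes at $z$, and is $o(\|x-z\|_2)$.

As $\gamma_i<a_i$, Lemma 1 gives $0<\varrho_i^{-1}(\gamma_i)<a_i$, so 1) applies in the other two cases. The products $\mu_i\varrho_i(\alpha_i)$ are less than $\rho$ in case 2) and equal to $\tau\rho$ in case 3). Proposition 1, applied to (9), gives both convexity claims. ∎

## 5 Convergence analysis

The CNC-MM method is iteration (2) with the surrogate (9), whose parameters are recomputed from (10) at each $z=x^{(k)}$, for a fixed $\tau\in\,]0,1[$.

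**Proposition 4** *Assume A1)–A7), A9), H1) and H2). Let $0<\tau<1$, $\delta=(1-\tau)\sigma_A^2$ and $x^{(0)}\in\mathbb R^n$. Then $\mathcal J$ and the CNC-MM surrogates are continuous, non-negative and coercive, and each problem (2) has a unique solution. The resulting iterates satisfy:*

*s1) the values $\mathcal J(x^{(k)})$ are non-increasing and converge to a limit $\mathcal J^*\geqslant0$;*

*s2) the steps obey*

$$\sum_{k=0}^\infty\|x^{(k+1)}-x^{(k)}\|_2^2\leqslant\frac2\delta\big(\mathcal J(x^{(0)})-\mathcal J^*\big)<+\infty,$$

*and in particular $\|x^{(k+1)}-x^{(k)}\|_2\to0$.*

*Proof* Let $z=x^{(k)}$ and $f=S(\cdot,z)$. Both $f$ and $\mathcal J$ are continuous, and Proposition 3 gives $f(x)\geqslant\mathcal J(x)\geqslant\frac12\|Ax-b\|_2^2$. So both are non-negative and, by H1), coercive. Hence $f$ has a minimizer $y=x^{(k+1)}$, which is unique because $f$ is $\delta$-strongly convex.

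For $0<\theta<1$, minimality and strong convexity give

$$f(y)\leqslant f\big((1-\theta)y+\theta z\big)\leqslant(1-\theta)f(y)+\theta f(z)-\frac\delta2\,\theta(1-\theta)\|y-z\|_2^2.$$

Subtract $f(y)$, divide by $\theta$ and let $\theta\to0$. Since $f(z)=\mathcal J(z)$ and $f(y)\geqslant\mathcal J(y)$, we get

$$\frac\delta2\|x^{(k+1)}-x^{(k)}\|_2^2\;\leqslant\; f(z)-f(y)\;\leqslant\;\mathcal J(x^{(k)})-\mathcal J(x^{(k+1)}).$$

Together with $\mathcal J\geqslant0$, this proves s1). Summing over $k$ proves s2). ∎

This completes the proof of the main theorem of [4].

**Remark 1** Rule (10) was used only through the inequalities $0<\alpha_i\leqslant a_i$ and $\mu_iw_i\alpha_i\leqslant\tau\rho$. By (6), the constant choice $\alpha_i=\min\{a_i,\tau\rho/\mu_i\}$ satisfies both. With that choice, the conclusions of Proposition 4 hold under A1)–A6), A9) and H1) alone, and Lemma 1 is unnecessary.

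## 6 Conclusions

For $A$ of full column rank, the analysis of CNC-MM rests on two scalar facts. The function $\phi(t;a)+\frac a2t^2$ is convex, and the ratio $\phi'(t;a)/\phi'(t;\alpha)$ is non-increasing in $t\geqslant0$ when $\alpha\leqslant a$. The first gives strong convexity through (4). The second gives the tangent majorant through (8), and also the monotonicity needed to select the parameters. As in [4], the conclusions concern objective values and step lengths under exact minimization. Convergence of the iterates themselves is not asserted.

## Appendix

The two examples below concern intermediate steps in the convexity proof of [4]. They do not affect its conclusion, which is Proposition 1 above.

**Smoothness at the origin.** The Hessian argument uses the statement that $\phi(t;a)-|t|$ is of class $\mathcal C^2(\mathbb R)$, see [4, Lemma 2]. This is proved in [8] under the additional assumption $\phi''(0^+;a)=-a$. That assumption holds for the usual penalties, but the statement does not follow from A1)–A9). For $u>0$, let

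$$p(u):=\frac{2+\sin\log u}{3},\qquad q(u):=\exp\Big(-\int_0^up(\xi)\,d\xi\Big),$$

and define $\phi(t;a):=\int_0^{|t|}q(a\xi)\,d\xi$. For $t>0$ we have $\phi'(t;a)=q(at)$ and $\phi''(t;a)=-a\,p(at)\,q(at)$, which gives A1)–A5), A7) and A8). Assumption A6) holds because $p,q\leqslant1$, $q(0^+)=1$ and $\limsup_{u\to0^+}p(u)=1$. Assumption A9) holds because

$$\partial_a\big(a\,p(at)\big)=\frac{2+\sin\log(at)+\cos\log(at)}{3}>0.$$

However, $\phi''(t;a)$ has no limit as $t\to0^+$. Propositions 1–4 apply to this family without change.

**Unequal products.** Let $D:=\operatorname{diag}(\mu_1a_1,\dots,\mu_sa_s)$. For $\phi=\phi_{\log}$, $x=0$ and a symmetric positive definite $L$, the matrix bound (96) of [4] reads $L^TDL\preccurlyeq\sigma_L^2D$. This can fail when the products $\mu_ia_i$ differ. For

$$L=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad D=c\begin{pmatrix}10&0\\0&1\end{pmatrix},\qquad c>0,$$

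the second diagonal entries of the two sides are $14c$ and $9c$. The step is repaired by first replacing all the products with a common upper bound. In (4), the constant $\tau\rho$ is such a bound.
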